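# Small Graph Neural Networks with Random Features Express First-Order Logic Exactly on Nowhere Dense Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random node features let graph neural networks (GNNs) recognize substructures that ordinary message passing cannot see. When degrees are bounded, one network does so on graphs of every size. When they are not, the known general constructions have polynomial or exponential size. In this paper, we determine where small networks exist. On every nowhere dense class of graphs, and for every $\varepsilon>0$, each first-order node query is computed on $n$-node graphs by a ReLU GNN with one random feature per node, a constant number of layers, and $O(n^\varepsilon)$ neurons. On every other class closed under subgraphs, detecting cycles of some fixed length takes $\Omega(n^{1/4})$ neurons at any depth. We also find the trade-off between depth and size: detecting triangles in planar graphs with $L$ layers takes $n^{\Theta(1/L)}$ neurons. The lower bounds allow arbitrary real weights, exact arithmetic, and any feature distribution. As a by-product, we extend distributed first-order model checking from classes of bounded expansion to all nowhere dense classes.

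## 1 Introduction

Message-passing GNNs are no stronger than the 1-dimensional Weisfeiler–Leman test [19, 26]. They cannot even tell whether a node lies on a triangle. Sato, Yamada, and Kashima [23] showed that independent random features repair this defect. Their networks, called rGINs, recognize every local structure, and the size of the network does not depend on the size of the graph. However, the theorem assumes bounded degree, which excludes any graph family with growing hubs. Later universality theorems drop this assumption, but their networks are exponentially [1] or polynomially [14] large in the number of nodes. Such a network can be larger than its input.

In this paper, we ask on which graphs random features make a *small* GNN expressive. We measure expressiveness by first-order logic, as is usual for GNNs [4]. On bounded-degree graphs, the local first-order queries are exactly the local structures of [23]. For classes closed under subgraphs, we obtain a complete answer. If the class is nowhere dense, then $n^{o(1)}$ neurons suffice for every query. Otherwise, some cycle query needs $\Omega(n^{1/4})$ neurons. Nowhere dense classes include bounded-degree graphs, planar graphs, graphs excluding a fixed minor, and all classes of bounded expansion.

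We also show that hubs have a price even in very sparse graphs. No single network detects triangles in all outerplanar graphs, so the size independence in [23] is lost there. On planar graphs, networks of polylogarithmic size need $\Theta(\log n/\log\log n)$ layers for this task, although the answer depends only on the one-hop neighborhood. Table 1 lists the bounds.

**Table 1.** Number of neurons for first-order queries on $n$-node graphs with $L$ layers. Upper bounds hold for every query once $L$ exceeds a constant. Lower bounds hold for a cycle query.

| Graph class | Upper bound | Lower bound |
|---|---|---|
| Bounded degree (local queries) | $O(1)$ [23] | |
| Bounded expansion | $n^{O(1/L)}\log^{O(1)}n$ (**this work**) | $\Omega(n^{1/(4L+2)})$ on outerplanar graphs (**this work**) |
| Nowhere dense | $n^{O(1/L)+o(1)}$ (**this work**) | as above |
| Any other class closed under subgraphs | $n^{O(1)}$ [14] | $\Omega(n^{1/4})$ for every $L$ (**this work**) |

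## 2 Related Work

Barceló et al. [4] showed that the first-order queries expressible by message passing without random features are those of graded modal logic. Abboud et al. [1] proved universality with random features on graphs of bounded size. Grohe [14] showed that polynomial-size, bounded-depth GNNs with random features and global readout capture $\mathsf{TC}^0$, which contains first-order logic. Recent papers study approximation rates [13], approximation across graph sizes under a Lipschitz condition [20], and networks with node identifiers [24]. To our knowledge, the graph classes that admit networks of subpolynomial size had not been identified.

Loukas [17] derived lower bounds on depth and width from distributed computing. These arguments count the bits in a node state, whereas one real number can encode a whole neighborhood. We count sign patterns instead, following Warren [25] and Goldberg and Jerrum [12]. Kozachinskiy [16] used a related idea for one-layer transformers of infinite precision.

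In the CONGEST model, Amiri et al. [3] computed sparse neighborhood covers on classes of bounded expansion. Blin et al. [6] evaluated local first-order queries on those classes in $O(\log n)$ rounds, and general ones with an additional term linear in the diameter. Corollary 4.6 reaches all nowhere dense classes.

**Sequential Model Checking.** The closest work is that of Grohe, Kreutzer, and Siebertz [15], who decide first-order sentences on nowhere dense classes in time $n^{1+\varepsilon}$, extending [10]. We use their recursion, which alternates between covering the graph by clusters and deleting short paths between cluster centers. Our use of representatives of local types follows Dreier, Mählmann, and Siebertz [7]. Our types with distance information are adapted from [15] and from Dreier and Toruńczyk [8], and we prove the versions we need.

The new difficulty is that a GNN has few layers, and a hub sees only the sum of what its neighbors send. Lemma B.2 overcomes it by arranging the clusters so that they never interfere. Its proof combines admissibility [9], parallel peeling [5], and color coding [2]. We also modify the deletion rule of [15] so that each cluster can carry it out internally.

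## 3 Background and Notations

Graphs are finite and simple, and they need not be connected. Each node $v$ has a label $\boldsymbol x_v$ from a fixed finite set, encoded as a one-hot vector. We write $[k]=\{1,\dots,k\}$, and $\log$ is to base two. The $r$-ball of $v$ is the set of nodes within distance $r$ of $v$. For a class $\mathcal C$, let $\mathcal C_n$ consist of its members with at most $n$ nodes, labeled arbitrarily. A class is *monotone* if it is closed under subgraphs.

**Definition (Queries).** A *first-order query* is a formula $\varphi(x)$ built from adjacency, equality, and labels, using Boolean connectives and quantifiers over nodes. It is *local* if, for some $t$, its value at $v$ is always the same in $G$ as in the subgraph induced by the $t$-ball of $v$.

**Example.** "$x$ lies on a cycle of length $k$" is local. "$x$ belongs to a dominating set of size at most $k$" is first-order but not local.

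**Definition (Nowhere Dense).** The *$g$-subdivision* of a graph replaces each edge by a path with $g$ inner nodes. A class is *nowhere dense* if, for every $g\ge0$, the $g$-subdivision of some clique is not a subgraph of any member.

Given a linear order on $V(G)$, let $\mathrm{WReach}_r(v)$ be the set of nodes $u$ such that $u$ is the least node on some path of length at most $r$ from $v$ to $u$. This set contains $v$. The *weak $r$-coloring number* of $G$ is the minimum of $\max_v|\mathrm{WReach}_r(v)|$ over all orders. Let $\omega_r(n)$ be its maximum over $\mathcal C_n$. We use two standard theorems.

**Fact 3.1** ([22, 27]). *If $\mathcal C$ is nowhere dense, then $\omega_r(n)=n^{o(1)}$ for every $r$. A class has bounded expansion if and only if $\omega_r(n)=O(1)$ for every $r$.*

**Fact 3.2** (uniform quasi-wideness [21, 22]). *Let $\mathcal C$ be nowhere dense. For every $\rho$ there is an $s$, and for every $t$ there is then an $\ell$, with the following property. If $G\in\mathcal C$ and $A\subseteq V(G)$ has at least $\ell$ nodes, then there are a set $Z$ of at most $s$ nodes and $t$ nodes of $A\setminus Z$ that are pairwise at distance more than $\rho$ in $G-Z$.*

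**rGINs.** Each node draws a feature $\boldsymbol r_v\sim\mu$ independently. A network with $L$ layers computes

$$
\boldsymbol z^{(0)}_v=f_0(\boldsymbol x_v,\boldsymbol r_v),\qquad
\boldsymbol z^{(l)}_v=f_l\Big(\boldsymbol z^{(l-1)}_v,\ \sum_{u\in\mathcal N(v)}\boldsymbol z^{(l-1)}_u,\ \sum_{u\in V}\boldsymbol z^{(l-1)}_u\Big),
$$

and accepts $v$ if $\boldsymbol z_v^{(L)}>1/2$. Here $\mathcal N(v)$ is the set of neighbors of $v$. Each $f_l$ is a ReLU multilayer perceptron of any depth, so $L$ counts message-passing steps. The third argument is the global *readout*. The *size* is the total number of neurons in $f_0,\dots,f_L$, including input neurons.

For the lower bounds, we allow more general *algebraic networks*, in which each $f_l$ is a circuit. A neuron of a circuit either multiplies two earlier neurons, or applies the identity, ReLU, or the step function $\mathbf 1[\,\cdot>0]$ to a real affine combination of earlier neurons.

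**Definition (Computing a Query).** A network and a distribution $\mu$ *compute* $\varphi$ on $\mathcal C_n$ if, for every $G\in\mathcal C_n$ and every node $v$, the output at $v$ is correct with probability at least $2/3$. Both the network and $\mu$ may depend on $n$.

## 4 Main Results

**Intuitive Explanation.** Consider a node $v$ whose only neighbors are two hubs $a$ and $b$. It lies on a triangle exactly when $ab$ is an edge, and it must learn this bit from the states of $a$ and $b$. A hub may have many such neighbors, each asking about a different pair. If there are far more questions than numbers stored at the hubs, then some answers are wrong. Infinite precision does not help, because a small network at $v$ cannot extract arbitrary digits from a real number.

In a sparse graph there is a way out. We peel the graph into levels so that each node has few neighbors at its own level or above. A hub then reports only those neighbors. If it may report about $n^{1/m}$ of them, the peeling ends after $m$ steps. This is the source of the trade-off between depth and size.

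General queries require a stronger peeling, which controls short paths as well as edges. It yields a small number of *channels*. Each channel is a family of clusters with no edges between them, and every ball lies in a cluster of some channel. A separate block of coordinates serves each channel, so all clusters work at the same time. Each cluster deletes a constant number of nodes and repeats the construction. Nowhere denseness stops this recursion at constant depth.

**Expressive Power of Small rGINs.** Let $b=\lceil3\log n\rceil$, and let $\mu_n$ be uniform on $\{0,\dots,2^b-1\}$. Under $\mu_n$, all features are distinct with probability at least $1-1/n$.

**Theorem 4.1.** *Let $\mathcal C$ be nowhere dense and let $\varphi$ be a first-order query. There are constants $r,c,L_0$ such that, for all $n\ge6$ and $L\ge L_0$, some rGIN with at most $L$ layers and size at most*

$$
\big(n^{1/L}\,\omega_r(n)\log n\big)^c
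$$

*computes $\varphi$ on $\mathcal C_n$ with features from $\mu_n$. Whenever the features are distinct, it is correct at all nodes simultaneously. If $\varphi$ is local, it uses no readout.*

All proofs are in Appendix B. The exponent $c$ does not depend on $L$. By Fact 3.1, constant depth therefore gives size $O(n^\varepsilon)$ for any $\varepsilon>0$, and logarithmic depth gives size $n^{o(1)}$.

**Counting Substructures.** The same channels give exact counts. This covers the local clustering coefficient, which is one of the experimental tasks in [23].

**Theorem 4.2.** *Let $\mathcal C$ be nowhere dense and let $P$ be a connected rooted graph. Within the bounds of Theorem 4.1 and without readout, an rGIN outputs at every node $v$, in binary, the number of copies of $P$ rooted at $v$, whenever the features are distinct. The same holds for induced copies.*

**Opposite Direction.** We next show that neither the graph classes nor the form of the trade-off can be improved. Both theorems hold for every distribution of feature vectors, and they allow readout.

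**Theorem 4.3.** *Let $\mathcal C$ be monotone and not nowhere dense. There is a $k$ such that every algebraic network, of any depth, that computes "$x$ lies on a cycle of length $k$" on $\mathcal C_n$ has size $\Omega(n^{1/4})$.*

**Theorem 4.4.** *There is an absolute constant $c'>0$ such that every algebraic network with $L\ge1$ layers that computes "$x$ lies on a triangle" on all outerplanar graphs with at most $n$ nodes has size at least $c'n^{1/(4L+2)}$.*

**Corollary 4.5.** *For a monotone class $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is nowhere dense.*
2. *For every $\varepsilon>0$, every first-order query is computed on $\mathcal C_n$ by rGINs with a constant number of layers and size $O(n^\varepsilon)$.*
3. *For every $k$, "$x$ lies on a cycle of length $k$" is computed on $\mathcal C_n$ by algebraic networks of size $o(n^{1/4})$.*

*Moreover, suppose that $\mathcal C$ has bounded expansion and contains the outerplanar graphs. Then the least size for the triangle query is $n^{\Theta(1/L)}$ for $L_0\le L\le\log n/\log\log n$, and polylogarithmic size is reached at depth $\Theta(\log n/\log\log n)$ and no earlier.*

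**Distributed Algorithms.** In the CONGEST model, nodes have distinct $O(\log n)$-bit identifiers and exchange $O(\log n)$ bits per edge in each round. We assume that they know $n$.

**Corollary 4.6.** *On a nowhere dense class, every local first-order query is evaluated at all nodes in $n^{o(1)}$ deterministic CONGEST rounds, even if each node only broadcasts one bit per round. On connected graphs of the class, every first-order query is evaluated in $O(\mathrm{diam}(G)+n^\varepsilon)$ deterministic rounds, for every $\varepsilon>0$.*

## 5 Conclusion

In this paper, we determined how far the expressive power of small GNNs with random features extends beyond bounded degree. Among monotone classes, it extends exactly to the nowhere dense ones. Outside them the necessary size jumps to a polynomial, and even on planar graphs depth must be traded against size. Real-valued states remove neither obstacle. Dense classes that are closed only under induced subgraphs remain open.

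## A More Discussion on Assumptions

The upper bounds assert that suitable weights exist, and they say nothing about training. Their constants depend on the class and the query, and can be very large. Monotonicity is used only in Theorem 4.3 and its consequence, Corollary 4.5.

All states in our constructions are bit vectors. The GIN layer of [23, 26] receives only $(1+\epsilon)\boldsymbol z_v+\sum_{u\in\mathcal N(v)}\boldsymbol z_u$. With $\epsilon=n$, ReLU neurons recover both terms from this integer vector, so the upper bounds hold for that layer too. Theorem 4.1 uses sums only to compute ORs, so it also holds for mean and maximum aggregation.

Our features take about $n^3$ values, while those of [23] take constantly many. Polynomial growth is necessary for simultaneous correctness. Take $\Theta(n)$ disjoint triangles and $\Theta(n)$ disjoint hexagons. If there are $o(n^{1/6})$ feature values, then with probability tending to one, some triangle and some hexagon carry the likeliest value at all of their nodes. These nine nodes have equal states in every layer.

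## B Proofs

### B.1 Programs and channels

For the upper bounds, fix $G\in\mathcal C_n$ and an integer $1\le m\le\lceil\log n\rceil$. We assume that the features are distinct and call them *identifiers*. Constants depend only on $\mathcal C$ and the query. The constant $r$ is chosen later, and $\omega=\omega_r(n)$. A quantity is *small* if it is at most $(n^{1/m}\omega\log n)^{O(1)}$.

A *program* works in rounds. In each round, every node broadcasts a bit vector and receives the coordinatewise OR of its neighbors' vectors. With readout, it also receives the OR over all nodes. It then updates its state by a Boolean circuit that is the same at all nodes. The *cost* is the total size of these circuits.

To *flood* a vector for $t$ rounds inside an induced subgraph $H$, the nodes of $H$ repeatedly OR their vectors with what they receive, and all other nodes send zeros. Each node of $H$ then holds the OR over its $t$-ball in $H$. Flooding also gives distances up to $t$ from a marked set. Several programs can run in parallel on disjoint coordinates.

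**Lemma B.1.** *A program with $L$ rounds and small cost is simulated by an rGIN with $L$ layers and small size. This remains true if nodes receive coordinatewise sums in binary.*

*Proof.* On bits, negation is affine and $x\wedge y=\mathrm{ReLU}(x+y-1)$. If some bits have sum $s$, their OR is $s-\mathrm{ReLU}(s-1)$. For an integer $0\le x<2^{j+1}$, the bit of weight $2^j$ is $\mathrm{ReLU}(x-2^j+1)-\mathrm{ReLU}(x-2^j)$. Subtracting its contribution and repeating converts features and sums to binary. Arranging a circuit in strict layers at most squares its size. ∎

Given heights $h:V(G)\to[m]$ and an induced subgraph $H$, let $H_{\le i}$ be the subgraph of $H$ induced by the nodes of height at most $i$.

**Lemma B.2.** *A program without readout, with $O(m)$ rounds and small cost, computes heights $h:V(G)\to[m]$ and a small number of node sets, called channels, such that:*

1. *every node belongs to some channel;*
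2. *each channel has a level $i$ fixed in advance, and its members have height $i$ and are pairwise at distance more than $r$ in $G_{\le i}$.*

*Proof.* **Colorings.** Let $M$ be the least power of two with $M\ge\omega(1+2n^{1/m})$. Then $M\le6n^2\le2^b$. Put $K=2M^{r+1}$. Consider a family of $K$ disjoint nonempty sets, each of at most $r$ identifiers. Call an $M$-coloring of the identifiers *good* for the family if, for every color, some set of the family is entirely of that color.

Color $x$ by the first $\log M$ bits of the value at $x$ of a random polynomial of degree less than $2r$ over $\mathbb F_{2^b}$. For a fixed color, the $K$ events that a set is entirely of that color are pairwise independent, and each has probability at least $M^{-r}$. By Chebyshev's inequality, the probability that none occurs is at most $M^r/K$. A union bound over colors shows that the coloring is good with probability at least $1/2$.

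There are at most $2^{brK}$ families. Hence some list of $brK+1$ such colorings contains a good one for every family. We fix this list in the program. Each node evaluates all the colorings at small cost.

**Heights.** A *fan from $v$ to $U$* is a set of paths of length at most $r$ from $v$ to $U\setminus\{v\}$ that are disjoint except at $v$. Let $U_1=V(G)$. Put $v\in U_i$ into $U_{i+1}$ if some coloring in the list has the following property: for every color, there is a walk $v,u_1,\dots,u_l$ with $1\le l\le r$ and $u_l\in U_i$, in which $u_1,\dots,u_l$ all have that color.

To test this, flood from $U_i$ for $r-1$ rounds inside each color class, and then broadcast the result once to all neighbors. All colorings and colors are handled in parallel. The test has two properties.

- If $v\in U_i$ has a fan of $K$ paths to $U_i$, then $v\in U_{i+1}$. Indeed, some coloring is good for these paths with $v$ removed.
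- If $v\in U_{i+1}$, then $v$ has a fan of $M-1$ paths to $U_i$. Indeed, take the walks for the colors other than that of $v$, and shorten them to paths.

Fix an order in which all sets $\mathrm{WReach}_r$ have size at most $\omega$. Consider such a fan of $M-1$ paths from $v\in U_{i+1}$. The least node of each path lies in $\mathrm{WReach}_r(v)$, so at most $\omega-1$ paths have a least node other than $v$. The remaining paths, at least $M-\omega$ of them, end at distinct nodes $w\in U_i$ with $v\in\mathrm{WReach}_r(w)$. Counting the pairs $(v,w)$ gives

$$
|U_{i+1}|\le\frac{\omega}{M-\omega}|U_i|\le\frac{|U_i|}{2n^{1/m}}.
$$

Thus $U_{m+1}=\varnothing$. Let $h(v)$ be the largest $i$ with $v\in U_i$.

We claim that every $r$-ball of $G_{\le i}$ contains at most $K^r$ nodes of height $i$. Take a breadth-first tree of the ball, and keep only the paths from the root to nodes of height $i$. At any node $x$ of this tree, the children give a fan from $x$ to $U_i\subseteq U_{h(x)}$. Since $x\notin U_{h(x)+1}$, it has at most $K-1$ children. The tree therefore has at most $\sum_{l=0}^r(K-1)^l\le K^r$ nodes.

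**Channels.** There is one channel for each level $i\in[m]$, each prime $p$ among the first $bK^r$ primes, and each residue modulo $p$. The number of channels is small. The *candidates* of a channel are the nodes of height $i$ whose identifier has the given residue. They flood their identifiers and the bitwise complements for $r$ rounds inside $G_{\le i}$. A candidate joins the channel if its vector is unchanged. This happens exactly when no other candidate is within distance $r$, which proves (2).

Finally, let $h(v)=i$. Multiply the absolute differences between the identifier of $v$ and those of the other nodes of height $i$ in its $r$-ball in $G_{\le i}$. The product is a positive integer below $2^{bK^r}$, so one of our primes does not divide it. Node $v$ joins a channel for that prime, which proves (1). ∎

### B.2 Types

Fix $q\ge1$. Put $\rho_j=(4q+1)^j$ and $\sigma_j=\rho_j-\rho_{j-1}=4q\rho_{j-1}$. Let $\bar a=(a_1,\dots,a_k)$ be a tuple of nodes in a labeled graph $H$. Let $\mathrm{at}_j(\bar a)$ record the labels of the entries and their pairwise distances, truncated at $\rho_j+1$.

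For $k+j\le q+1$, we define the *type* $\mathrm{tp}_j(\bar a)$ and the *local type* $\mathrm{ltp}_j(\bar a)$. For $j=0$, both equal $\mathrm{at}_0(\bar a)$. For $j\ge1$:

- $\mathrm{ltp}_j(\bar a)$ consists of $\mathrm{at}_j(\bar a)$ and, for each $i\in[k]$, the set $\{\mathrm{ltp}_{j-1}(\bar aw):\mathrm{dist}(w,a_i)\le\sigma_j\}$;
- $\mathrm{tp}_j(\bar a)$ consists of $\mathrm{at}_j(\bar a)$, the *global set* $\{\mathrm{tp}_{j-1}(\bar aw):w\in V(H)\}$, and, for each $i\in[k]$, the *$i$-th local set* $\{\mathrm{tp}_{j-1}(\bar aw):\mathrm{dist}(w,a_i)\le\sigma_j\}$.

We allow the empty tuple in $\mathrm{tp}_j$. Below, "determines" means by a function that does not depend on the graph. The following properties are immediate by induction on $j$.

- For a fixed label set, there are finitely many types.
- $\mathrm{tp}_j(\bar a)$ determines $\mathrm{ltp}_j(\bar a)$ and the truth at $\bar a$ of every formula of quantifier rank at most $j$.
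- Each kind of type determines the same kind for any tuple obtained by deleting or reordering entries.
- Each kind of type of rank $j$ determines that of rank $j-1$. For a nonempty tuple, delete $w$ from any member of the set for $i=1$. For the empty tuple, reduce the rank of each member of the global set.

**Lemma B.3.**

1. *$\mathrm{ltp}_j(\bar a)$ is the same in $H$ and in every induced subgraph that contains the $\rho_j$-balls of the entries.*
2. *If $\mathrm{dist}(\bar a,\bar b)>\rho_j$, then $\mathrm{ltp}_j(\bar a)$ and $\mathrm{ltp}_j(\bar b)$ determine $\mathrm{ltp}_j(\bar a\bar b)$.*
3. *If $\bar a$ and $\bar b$ are nonempty tuples in the same graph and $\mathrm{ltp}_j(\bar a)=\mathrm{ltp}_j(\bar b)$, then $\mathrm{tp}_j(\bar a)=\mathrm{tp}_j(\bar b)$.*

*Proof.* Each part is clear for $j=0$, and we use induction.

(1) Distances up to $\rho_j$ from the entries are preserved. If $w$ is within $\sigma_j$ of $a_i$, then its $\rho_{j-1}$-ball lies in the $\rho_j$-ball of $a_i$, so the induction hypothesis applies to $\bar aw$.

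(2) All distances between the two tuples are truncated, so $\mathrm{at}_j(\bar a\bar b)$ is determined. If $w$ is within $\sigma_j$ of $a_i$, then $\mathrm{dist}(\bar aw,\bar b)>\rho_{j-1}$. Hence $\mathrm{ltp}_{j-1}(\bar aw)$ and $\mathrm{ltp}_{j-1}(\bar b)$ determine $\mathrm{ltp}_{j-1}(\bar a\bar bw)$. This determines the set belonging to $a_i$. The entries of $\bar b$ are symmetric.

(3) The local sets agree by the induction hypothesis. For the global sets, it suffices by symmetry to find, for each $w$, a node $w'$ with $\mathrm{ltp}_{j-1}(\bar aw)=\mathrm{ltp}_{j-1}(\bar bw')$. If $\mathrm{dist}(w,\bar a)\le\sigma_j$, the assumption provides one.

Otherwise, put $F=\rho_{j-1}$ and $T=\{u:\mathrm{ltp}_{j-1}(u)=\mathrm{ltp}_{j-1}(w)\}$. By (2), any $w'\in T$ with $\mathrm{dist}(w',\bar b)>F$ will do. Suppose there is none. Then every node of $T$ is within $F$ of some $b_i$ with $i$ in

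$$I=\{i:\mathrm{dist}(b_i,T)\le F\},\qquad 1\le|I|\le q.$$

For $i\in I$, take $u\in T$ within $F$ of $b_i$. The assumption gives a node $t_i$ with $\mathrm{ltp}_{j-1}(\bar at_i)=\mathrm{ltp}_{j-1}(\bar bu)$. In particular, $t_i\in T$ and $\mathrm{dist}(t_i,a_i)\le F$.

Let $f(s)$ be the largest size of a set $J\subseteq I$ such that the nodes $b_i$, $i\in J$, are pairwise at distance more than $s$. Take $4F\le s\le\sigma_j$ and a set $J$ attaining $f(s)$. Since $\mathrm{at}_j(\bar a)=\mathrm{at}_j(\bar b)$, the corresponding nodes $a_i$ are also pairwise at distance more than $s$. So $w$ and the nodes $t_i$, $i\in J$, are $f(s)+1$ nodes of $T$ at pairwise distance more than $s-2F$. Each is within $F$ of some $b_i$ with $i\in I$, and these entries of $\bar b$ are pairwise at distance more than $s-4F\ge0$. Therefore

$$f(s-4F)\ge f(s)+1.$$

Starting from $s=\sigma_j=4qF$, we get $f(0)\ge q+1>|I|$, a contradiction. ∎

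For a tuple $\bar s$ of nodes, let $H\ominus\bar s$ be obtained by deleting these nodes and appending to the label of each remaining node its distances in $H$ to the entries of $\bar s$, truncated at $\rho_q+1$.

**Lemma B.4.** *Let $j\le q$, and let $\bar a'$ be $\bar a$ without the entries that occur in $\bar s$. Then $\mathrm{tp}_j(\bar a)$ in $H$ is determined by $\mathrm{at}_q(\bar s)$ in $H$, the equalities between entries of $\bar a$ and $\bar s$, and $\mathrm{tp}_j(\bar a')$ in $H\ominus\bar s$.*

*Proof.* A shortest path either avoids $\bar s$ or meets it. Thus

$$
\mathrm{dist}_H(u,v)=\min\Big\{\mathrm{dist}_{H\ominus\bar s}(u,v),\ \min_l\big(\mathrm{dist}_H(u,s_l)+\mathrm{dist}_H(s_l,v)\big)\Big\},
$$

where the first term is infinite if $u$ or $v$ is deleted. This determines $\mathrm{at}_j(\bar a)$ and settles the case $j=0$.

Let $j\ge1$. For $w$ in $\bar s$, the induction hypothesis determines $\mathrm{tp}_{j-1}(\bar aw)$, and the truncated distances from $w$ to $\bar a$ are known. For the other nodes $w$, the induction hypothesis converts each member of the global set of $\bar a'$ into the type of $\bar aw$ in $H$. By the displayed formula, such a $w$ is within $\sigma_j$ of $a_i$ in exactly two cases: it is that close in $H\ominus\bar s$, or its label shows a short route through $\bar s$. The first case contributes the local set of $a_i$ in $H\ominus\bar s$. The second contributes a subset of the global set that is recognized by labels. Hence all sets in $\mathrm{tp}_j(\bar a)$ are determined. ∎

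### B.3 The upper bounds

Put $R=\rho_q$ and $r=4R+1$, and run the program of Lemma B.2 once on $G$. For an induced subgraph $H$ and a node $w$ of $H$, the *cluster* of $w$ in $H$ is the $2R$-ball of $w$ in $H_{\le h(w)}$. We call $w$ its *center*. Clusters have two properties.

- **Separation.** Clusters of distinct members of one channel are disjoint, and no edge joins them. Otherwise their centers would be within distance $4R+1$ in $G_{\le i}$, where $i$ is the level of the channel.
- **Covering.** Every $R$-ball of $H$ lies in the cluster of any highest node of that ball.

A *position of depth $d$* consists of induced subgraphs $H_0,\dots,H_d$ of $G$ and, for each $i\in[d]$, a cluster $X_i$ of $H_{i-1}$ with center $c_i$ and a set $W_i\subseteq X_i$ such that $V(H_i)\subseteq X_i\setminus W_i$. The set $W_i$ must have the following form. For each $1\le j<i$, choose a node $z_{ij}\in X_i$ that is closest to $c_j$ in $G[X_j]$, and a shortest path from $c_i$ to $z_{ij}$ in $G[X_i]$. Then $W_i$ consists of $c_i$ and the nodes of these paths. We put $X_0=V(G)$.

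**Lemma B.5.** *There is a constant $\ell$ such that no position has depth $\ell$.*

*Proof.* For $j<i$, follow the chosen path from $c_i$ to $z_{ij}$, and then a shortest path to $c_j$ in $G[X_j]$. This walk $P_{ji}$ has length at most $4R$ and lies in $X_j$. Its first part lies in $W_i$. After $z_{ij}$ it stays outside $X_i$, by the choice of $z_{ij}$. So $P_{ji}$ avoids $H_i$, and hence it avoids $X_{j'}$ for every $j'>i$.

Take $s$ and $\ell$ from Fact 3.2 with $\rho=4R$ and $t=2s+2$. The centers of a position are distinct, because $c_i\in W_i$. At depth $\ell$, there would thus be a set $Z$ with $|Z|\le s$ and indices $i_1<\dots<i_{2s+2}$ whose centers are pairwise at distance more than $4R$ in $G-Z$. The $s+1$ walks $P_{i_1i_2},P_{i_3i_4},\dots$ are disjoint, and each must meet $Z$. This is impossible. ∎

**Proof of Theorem 4.1.** Let $q$ be at least the quantifier rank of $\varphi$. A *batch* is a family of positions of the same depth $d$ whose sets $X_d$ are disjoint and not joined by edges. Each node knows whether it lies in some $X_d$ and whether it lies in $H_d$. A node of $X_d$ also knows its distance to $c_j$ in $G[X_j]$ for each $j\in[d]$. All positions of a batch can perform two operations simultaneously.

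- *Announce.* The nodes of $X_d$ learn the OR of their vectors. For $d\ge1$, they flood for $4R$ rounds inside the union of the sets $X_d$. For $d=0$, they use the readout.
- *Elect.* The marked node of $X_d$ with the least identifier is selected, if there is one. Split identifiers into $m$ digits of $\lceil b/m\rceil$ bits. For each digit in turn, the remaining marked nodes announce their digit as a one-hot vector, and those whose digit is not the least drop out.

Both operations take $O(m)$ rounds and have small cost.

We construct a program $\mathrm{Types}(d,j)$ for $d\le\ell$ and $j\le q$. Its input is a batch of depth $d$, with each $H_d$ labeled from a set of constant size. It gives every node $v$ of each $H_d$ the value of $\mathrm{tp}_j(v)$ in $H_d$. If $j=0$, this is just the label. If $d=\ell$, the batch is empty by Lemma B.5. Otherwise the program has two steps.

*Step 1: local types.* Do the following for all channels in parallel. The members of the channel that lie in $H_d$ form their clusters in $H_d$ by flooding. By separation, these clusters can announce and elect without interference.

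Each cluster $X=X_{d+1}$ finds $W_{d+1}$ as follows. For each earlier center, its nodes announce their distances to that center as one-hot vectors, and elect a closest node. They then repeatedly elect a neighbor of the last elected node that is one step closer to $c_{d+1}$. This takes a constant number of elections. It lists $W_{d+1}$ as a tuple $\bar s$ of constant length, padded with copies of $c_{d+1}$.

By flooding inside $G[X]$, the nodes compute the labels of $H_{d+1}=H_d[X]\ominus\bar s$, and they announce $\mathrm{at}_q(\bar s)$. The extended positions form a batch, on which we call $\mathrm{Types}(d+1,j)$. Each cluster then announces the set of types that occur in $H_{d+1}$. This determines the type of the empty tuple. By Lemma B.4, every $v\in X$, deleted or not, obtains $\mathrm{tp}_j(v)$ in $H_d[X]$.

Next, the nodes of $H_d$ outside the clusters of the channel flood one bit for $R$ rounds inside $H_d$. If the bit does not reach $v$, then the $R$-ball of $v$ lies in the union of these clusters. The ball is connected, so by separation it lies in one of them. By covering, this happens for some channel. Using the first such channel and Lemma B.3(1), $v$ obtains $\mathrm{ltp}_j(v)$ in $H_d$.

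*Step 2: types.* Do the following for all possible local types $\lambda$ in parallel. Each position elects a node $u$ of $H_d$ with local type $\lambda$, and is idle if there is none. It computes the labels of $H_d\ominus u$ by flooding. Replacing $H_d$ by $H_d\ominus u$ gives another batch of depth $d$, on which we call $\mathrm{Types}(d,j-1)$. The position announces the set of resulting types, which is $\mathrm{tp}_j$ of the empty tuple in $H_d\ominus u$. By Lemma B.4, this set and the label of $u$ determine $\mathrm{tp}_j(u)$ in $H_d$. By Lemma B.3(3), every node of $H_d$ with local type $\lambda$ has this same type.

*Resources.* Each recursive call increases $d$ or decreases $j$, so the recursion has depth at most $\ell+q$. All label sets therefore have constant size, and all operations on types are tables of constant size. A call makes two successive groups of parallel calls, and the number of calls in each group is small. Apart from them, it uses $O(m)$ rounds and small cost. Hence $\mathrm{Types}(0,q)$ on $H_0=G$, together with Lemma B.2, has small cost and takes at most $L_0m$ rounds for a constant $L_0$. Its output determines $\varphi$.

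Choose $m=\min\{\lfloor L/L_0\rfloor,\lceil\log n\rceil\}$. Then $n^{1/m}\le\max\{n^{2L_0/L},2\}$, and Lemma B.1 gives the required network.

If $\varphi$ is local, choose $q$ so large that $R$ is at least its radius. Then $\mathrm{tp}_q(v)$ in a cluster containing the $R$-ball of $v$ already determines the answer. At depth $0$ we run only Step 1, which uses no readout. ∎

**Proof of Theorem 4.2.** By inclusion–exclusion over added edges and identified nodes, the number of rooted copies of $P$, induced or not, is a fixed rational linear combination of numbers of rooted homomorphisms from connected graphs with at most $|V(P)|$ nodes [18, Chapter 5]. So it suffices to count homomorphisms. We count them in a more general setting, where each node of the pattern has a set of allowed images and each node of $G$ knows which of these sets contain it.

Use the channels and the clusters in $G$ as above, now with $R=|V(P)|$ and $r=4R+1$. Keep each node as a member of only its first channel. Order the nodes by height, and break ties by identifier.

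First we show how the clusters of one channel add up nonnegative integers of $O(\log n)$ bits held by their nodes. Each node multiplies its number by $n^2$. Then, for $t=2R,\dots,1$, each node at distance $t$ from the center does the following. If it has value $y$ and has $g$ neighbors in the cluster at distance $t-1$, it broadcasts $\lfloor y/g\rfloor$. The nodes at distance $t-1$ add what they receive to their values. Both $g$ and these sums are available by Lemma B.1. Rounding loses less than $n$ per node, and so less than $n^2$ in total. The center divides by $n^2$, rounds up, and floods the exact sum.

We now use induction on the number of nodes of the pattern $Q$. One node is trivial. Classify each homomorphism by the greatest node $w$ of its image and by the preimage $A$ of $w$. The set $A$ must be nonempty and independent, and $w$ must be allowed for all of its nodes. Since $Q$ is connected, the image lies in the cluster of $w$.

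Treat all channels and all sets $A$ in parallel. For each node of $Q-A$, restrict the allowed images to nodes that lie in a cluster of the channel and precede its center. If the pattern node has a neighbor in $A$, require also that the image be adjacent to the center. Apply the induction hypothesis to each component of $Q-A$, rooted at the root of $Q$ if it contains it, and arbitrarily otherwise. By separation, the image of a component stays in one cluster.

The number of homomorphisms of class $(w,A)$ rooted at $v$ is now a product. Each component that misses the root contributes its total count over the cluster of $w$. The remaining factor is the count at $v$ for the component of the root, or $\mathbf 1[v=w]$ if the root lies in $A$. Node $v$ adds these products over all channels and all $A$. The recursion has constant depth and small branching, so the bounds follow as before. ∎

### B.4 The lower bounds

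We use the following form of Warren's theorem [25, 12]. Any $k\ge p$ real polynomials of degree at most $d\ge1$ in $p$ variables realize at most $(8edk/p)^p$ sign vectors in $\{-,0,+\}^k$. Below, the output of a circuit is the bit obtained by comparing its last neuron with $1/2$.

**Lemma B.6.** *There is an absolute integer constant $c_0$ with the following property. Let $(C_1,\xi_1),\dots,(C_t,\xi_t)$ be independent random pairs. Each $C_i$ is a circuit with input $y\in\mathbb R^p$ and at most $s$ further neurons, and each $\xi_i$ is a bit. Suppose that $t\ge c_0ps$, and that every fixed $y$ satisfies $\sum_i\Pr[C_i(y)\ne\xi_i]\ge\beta t$. Then every random vector $Y$, however it depends on the pairs, satisfies*

$$\sum_i\Pr[C_i(Y)\ne\xi_i]\ge(\beta-1/20)\,t.$$

*Proof.* A circuit makes at most $s+1$ comparisons. Once the outcomes of the earlier ones are fixed, each comparison tests the sign of a polynomial in $y$ of degree at most $2^s$. So the output is determined by the signs of at most $2^{s+1}$ polynomials. By Warren's theorem, any $2t$ circuits produce at most $\Pi=(32e\,4^st/p)^p$ output vectors as $y$ varies.

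Let $e_i(y)=\mathbf 1[C_i(y)\ne\xi_i]$. Let the functions $e_i'$ come from a fresh copy of the pairs, independent of everything else. Then $\mathbb E\sum_ie_i'(Y)\ge\beta t$. Exchanging $e_i$ with $e_i'$ preserves the joint law of these functions. Thus, for independent uniform signs $\epsilon_i$,

$$
\mathbb E\sum_i\big(e_i'(Y)-e_i(Y)\big)\le\mathbb E\max_y\sum_i\epsilon_i\big(e_i'(y)-e_i(y)\big)\le\sqrt{2t\ln\Pi}.
$$

The last step conditions on the pairs and uses the standard bound for the maximum of $\Pi$ sub-Gaussian variables with variance proxy $t$. Finally,

$$\frac{\ln\Pi}{t}\le\frac{6s+\ln(t/p)}{t/p},$$

which is at most $1/800$ when $t/p\ge c_0s$ and $c_0$ is large. ∎

For a graph $B$, let $\xi=(\xi_e)_{e\in E(B)}$ be independent fair bits. We build a graph $B_\xi$ with all labels equal. It contains the nodes of $B$, called *hubs*. For each edge $e=ab$ of $B$, it has a new node $v_e$ adjacent to $a$ and $b$, and it contains the edge $ab$ if and only if $\xi_e=1$. Thus $v_e$ lies on a triangle exactly when $\xi_e=1$.

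**Proof of Theorem 4.3.** For some $g\ge0$, the class $\mathcal C$ contains the $g$-subdivision of every clique, and hence of every graph. Put $k=3(g+1)$. Consider a network of size $S$. Let $B$ be the clique on $N=4c_0(2g+1)S^2$ nodes, and let $G$ be the $g$-subdivision of $B_\xi$. Then $G\in\mathcal C$ has $O(S^4)$ nodes, and $v_e$ lies on a cycle of length $k$ exactly when $\xi_e=1$.

Let $Y$ list the states of all hubs and the values of all readouts, over all layers. Its dimension is $p\le(N+1)S$. For $e=ab$, consider the $2g+1$ inner nodes of the path from $a$ to $b$ through $v_e$. They have no neighbors outside this path. So a circuit $C_e$ with at most $s=(2g+1)S$ neurons computes the output at $v_e$ from $Y$, by simulating these nodes with their features as constants.

The pairs $(C_e,\xi_e)$ are independent, and $C_e$ is independent of $\xi_e$. Each fixed $y$ therefore gives error probability $1/2$. Also, $\binom N2\ge N(N+1)/4\ge c_0ps$. By Lemma B.6, the average error probability at the nodes $v_e$ is at least $0.45$. For some value of $\xi$ and some $e$, the error probability over the features thus exceeds $1/3$. Hence a network that is correct on $\mathcal C_n$ has $n=O(S^4)$. ∎

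**Proof of Theorem 4.4.** Consider a network with $L$ layers and size $S$. Put $D=4c_0S^2$, and let $B$ be a finite $D$-regular graph of girth more than $2L$, which exists by [11].

First replace the readout values by an arbitrary fixed vector $y$, and run the resulting network on $B_\xi$. Since $|E(B)|=2c_0S^2|V(B)|$, the preceding argument applies with $g=0$. It shows that this network errs at $v_e$ with probability at least $0.45$, where $e$ is a uniformly random edge of $B$.

Let $Q$ be the random graph induced by the $L$-ball of $v_e$ in $B_\xi$, rooted at $v_e$. Its law does not depend on $y$. With the readouts fixed, the output at the root is the same in $Q$ as in $B_\xi$, and so is the correct answer. Thus, for every fixed $y$, the error probability at the root of $Q$ is at least $0.45$.

The root has degree two and all degrees are at most $2D$, so $Q$ has at most $(2D)^L$ nodes. Its hubs are within distance $L-1$ of an endpoint of $e$ in $B$. By the girth condition, they induce a forest in $B$. So every block of $Q$ is an edge or a triangle, and $Q$ is outerplanar.

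Now let $G$ be the disjoint union of $t=c_0S^2(2D)^L$ independent copies of $Q$, and run the original network on $G$. This graph is outerplanar and has at most $(2D)^{2L+1}$ nodes. Let $Y$ be the true readout values, which have dimension at most $S$. The output at the root of the $i$-th copy is computed from $Y$ by a circuit with at most $S(2D)^L$ neurons. This circuit and the correct answer depend only on that copy and its features.

Lemma B.6 with $\beta=0.45$ shows that the average error probability at the roots is at least $0.4>1/3$. Therefore a correct network must satisfy $(8c_0S^2)^{2L+1}>n$. This is the claim with $c'=(8c_0)^{-1/2}$. ∎

### B.5 The corollaries

**Proof of Corollary 4.5.** Theorem 4.1 and Fact 3.1 show that (1) implies (2). Clearly (2) implies (3), and Theorem 4.3 shows that (3) implies (1). For bounded expansion, $\omega_r(n)=O(1)$. If $L\le\log n/\log\log n$, then $n^{1/L}\ge\log n$, so Theorems 4.1 and 4.4 give size $n^{\Theta(1/L)}$. At the upper end of this range, the size is polylogarithmic. Conversely, polylogarithmic size forces $L=\Omega(\log n/\log\log n)$ by Theorem 4.4. ∎

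**Proof of Corollary 4.6.** The programs above are deterministic, and they work for any identifier length $b=O(\log n)$ after padding to at least $3\log n$ bits. A round in which vectors have $t$ bits is simulated by $t$ one-bit broadcasts. For a local query, take $m=\lceil\log n\rceil$, so that the cost is $n^{o(1)}$. For a general query, take a constant $m$ for which the cost is $O(n^\varepsilon)$. There are then constantly many readouts. Each is computed in $O(\mathrm{diam}(G)+n^\varepsilon)$ rounds by pipelining along a breadth-first tree, which is built in $O(\mathrm{diam}(G))$ rounds. ∎
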